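# A SHORT CONVERGENCE PROOF FOR A SEMISMOOTH NEWTON METHOD FOR BINGHAM FLUID FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semismooth Newton algorithm of De los Reyes and González for stationary two-dimensional Bingham flow and give a short, self-contained proof of its local superlinear convergence. The mesh, the Tikhonov parameter and the relaxation of the incompressibility constraint are fixed, as in the original theorem. The proof consists of one pointwise identity and one energy estimate, and uses neither the calculus of semismooth functions nor quasi-Newton theory. It yields a locally quadratic rate for velocity, multiplier and pressure, without strict complementarity. A second energy estimate shows that, in the continuous problem, the regularized velocities and multipliers both converge strongly as the regularization is removed.

*Mathematics Subject Classification.* 76A10, 47J20, 49M15, 65K10, 90C53.

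*Key words and phrases.* Bingham fluids, Tikhonov regularization, semismooth Newton methods, quadratic convergence.

## 1. Introduction

A Bingham material moves rigidly where its stress is below a yield value and flows elsewhere. Its stationary velocity minimizes a viscous energy plus a nondifferentiable plastic term. The classical theory of this problem is found in [8].

Following their work on pipe flow [6], De los Reyes and González [7] regularized the dual of the two-dimensional problem and solved the discretized optimality system by a Newton-type algorithm, called GSSN. Their main result is its local superlinear convergence [7, Th. 6.5]. They also proved that the regularized velocities converge strongly, and the multipliers weakly along a subsequence [7, Th. 4.1]. The algorithm has its origin in total variation image restoration: the primal-dual linearization goes back to Chan, Golub and Mulet [3], and its semismooth version with a projected multiplier to Hintermüller and Stadler [10].

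Because of the projection, GSSN is not an exact Newton method, and the analysis in [7], modeled on [10], treats it as a perturbation of one. Positivity of the system matrix is studied through the minors of $4\times4$ blocks. The inverses are then bounded, and the modified matrices are compared with the exact ones. Finally, semismoothness and two theorems on nonsmooth quasi-Newton methods are invoked (cf. [12]). For a total variation problem, H. Sun [13, Lem. 3] obtains the positivity from the Cauchy–Schwarz inequality, but refers to the perturbation analysis for convergence. A later treatment of viscoplastic flow [9] also relies on general convergence theorems. For different iterations, we mention the prox-based method of [1], which is locally superlinear, and the lifted method of [5] for regularized $p$-Laplace problems, whose quadratic rate is obtained by comparison with the exact Jacobian.

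In this paper, we keep the Cauchy–Schwarz argument and dispense with the perturbation analysis. We insert the exact solution into the linearized constitutive law and compute the defect. The resulting identity, (5.3) below, shows that the defect is quadratic whether or not the multiplier has been projected. Testing the Newton equation with the new error then proves local quadratic convergence for fixed mesh and parameters (Theorem 5.2). The pattern of stability plus consistency is the usual one for Newton methods, and the rate is the one suggested by [11]. The simplification is that both properties are checked for the projected step itself, in a few lines. We also give a short proof of [7, Th. 4.1], with strong convergence of the multipliers, by adapting a Hilbert space argument of Crandall and Pazy [4]. Apart from elementary convexity, the only result used without proof is Korn's inequality.

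Section 2 fixes the problem, and Section 3 treats its regularization. Section 4 describes the discrete system. Section 5 contains the main theorem, whose proof is independent of the convergence result of Section 3. Numbered references to [7] follow its preprint version.

## 2. Problem statement

We write $A:B$ for the Frobenius product and $|\cdot|$ for the Frobenius or Euclidean norm. The scalar product and norm of $L^2(\Omega)$, for vector and matrix fields alike, are $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz domain. Its boundary is divided into a wall $\Gamma_0$, a part $\Gamma_D$ with prescribed velocity $y_D$, and a possibly empty stress-free part $\Gamma_N$. We assume that $\Gamma_0\cup\Gamma_D$ has positive surface measure. The data are a force $f\in L^2(\Omega)^d$, a viscosity $\mu>0$ and a threshold $g>0$, which is the constant $\tilde g$ of [7]. Set
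$$
\mathcal Ey:=\tfrac12(\nabla y+\nabla y^\top),\qquad a(y,v):=2\mu(\mathcal Ey,\mathcal Ev).
$$
Korn's inequality (see [8, Ch. III], [2, Sec. 11.2]) provides $c>0$ such that
$$
a(v,v)\ge c\|v\|_{H^1}^2\quad\text{for all }v\in H^1(\Omega)^d\text{ with }v=0\text{ on }\Gamma_0\cup\Gamma_D.\tag{2.1}
$$

The admissible velocities and multipliers are
$$
\begin{aligned}
Y_D&:=\{y\in H^1(\Omega)^d:\ \operatorname{div}y=0,\ y=0\text{ on }\Gamma_0,\ y=y_D\text{ on }\Gamma_D\},\\
\mathcal C&:=\{q\in L^2(\Omega)^{d\times d}:\ q=q^\top,\ |q|\le g\text{ a.e.}\}.
\end{aligned}
$$
We assume $Y_D\neq\emptyset$, and write $Y_{0,D}$ for the corresponding space with $y_D=0$. With $L(y,q):=\frac12a(y,y)+(q,\mathcal Ey)-(f,y)$, the Bingham problem and its dual are
$$
\min_{y\in Y_D}J(y),\qquad J(y):=\max_{q\in\mathcal C}L(y,q)=\tfrac12a(y,y)+g\int_\Omega|\mathcal Ey|\,dx-(f,y),\tag{$\mathcal P$}
$$
$$
\max_{q\in\mathcal C}J^*(q),\qquad J^*(q):=\min_{y\in Y_D}L(y,q).\tag{$\mathcal P^*$}
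$$
By (2.1), $J$ is strictly convex on $Y_D$, so $(\mathcal P)$ has at most one solution.

Suppose that $(y,q)\in Y_D\times\mathcal C$ satisfies
$$
\begin{cases}
a(y,v)+(q,\mathcal Ev)=(f,v)&\text{for all }v\in Y_{0,D},\\
(r-q,\mathcal Ey)\le0&\text{for all }r\in\mathcal C.
\end{cases}\tag{$\mathcal S$}
$$
Then $y$ minimizes $L(\cdot,q)$ and $q$ maximizes $L(y,\cdot)$, so $J(y)=J^*(q)$. Since $J^*(r)\le L(w,r)\le J(w)$ for all $(w,r)\in Y_D\times\mathcal C$, it follows that $y$ solves $(\mathcal P)$ and $q$ solves $(\mathcal P^*)$.

## 3. Regularization

Let $\Pi(s):=gs/\max(g,|s|)$ be the projection onto the closed ball of matrices of radius $g$. For $\gamma>0$, put
$$
\kappa:=g/\gamma,\qquad m(u):=\max(\kappa,|u|),
$$
and
$$
\Psi_\gamma(u):=\max_{|s|\le g}\Big(s:u-\frac{|s|^2}{2\gamma}\Big)=
\begin{cases}\frac\gamma2|u|^2&\text{if }|u|\le\kappa,\\[2pt] g|u|-\frac{g^2}{2\gamma}&\text{if }|u|\ge\kappa.\end{cases}
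$$
This function is convex and continuously differentiable. Its gradient is $\Pi(\gamma u)=gu/m(u)$, which is also the point where the maximum is attained. The regularized problems are
$$
\min_{y\in Y_D}\ \tfrac12a(y,y)+\int_\Omega\Psi_\gamma(\mathcal Ey)\,dx-(f,y),\tag{$\mathcal P_\gamma$}
$$
$$
\max_{q\in\mathcal C}\ J^*(q)-\frac1{2\gamma}\|q\|^2.\tag{$\mathcal P^*_\gamma$}
$$
The functional in $(\mathcal P_\gamma)$ is continuous, strictly convex and coercive on $Y_D$. Its unique minimizer $y_\gamma$ satisfies the Euler equation
$$
a(y_\gamma,v)+(q_\gamma,\mathcal Ev)=(f,v)\quad\text{for all }v\in Y_{0,D},\qquad q_\gamma:=\Pi(\gamma\mathcal Ey_\gamma).\tag{$\mathcal S_\gamma$}
$$
Thus $(y_\gamma,q_\gamma)$ is a saddle point of $L(y,q)-\|q\|^2/(2\gamma)$ on $Y_D\times\mathcal C$. As in Section 2, $q_\gamma$ solves $(\mathcal P^*_\gamma)$, and it is the only solution by strict concavity.

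**Theorem 3.1.** *As $\gamma\to\infty$, the velocities $y_\gamma$ converge strongly in $H^1$ to the solution $\bar y$ of $(\mathcal P)$, and the multipliers $q_\gamma$ converge strongly in $L^2$ to a solution $\bar q$ of $(\mathcal P^*)$.*

*Proof.* Since $q_\gamma$ is the projection of $\gamma\mathcal Ey_\gamma$,
$$
(r-q_\gamma,\ \mathcal Ey_\gamma-q_\gamma/\gamma)\le0\quad\text{for all }r\in\mathcal C.\tag{3.1}
$$
Let $\beta>\gamma$, $w:=y_\beta-y_\gamma$ and $z:=q_\beta-q_\gamma$. The Euler equations give $a(w,w)=-(z,\mathcal Ew)$. Adding (3.1) with $r=q_\beta$ to the same inequality with $\beta$ and $\gamma$ interchanged, we obtain
$$
a(w,w)\le\Big(z,\frac{q_\gamma}\gamma-\frac{q_\beta}\beta\Big)=\Big(\frac1\gamma-\frac1\beta\Big)(z,q_\gamma)-\frac1\beta\|z\|^2 .
$$
Hence $(z,q_\gamma)\ge0$ and $\gamma\,a(w,w)\le(z,q_\gamma)$, that is,
$$
2\gamma\,a(w,w)+\|z\|^2\le\|q_\beta\|^2-\|q_\gamma\|^2.\tag{3.2}
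$$
Therefore $\|q_\gamma\|^2$ is nondecreasing in $\gamma$. It is bounded by $g^2|\Omega|$, so it converges. By (3.2) and (2.1), the family $(y_\gamma,q_\gamma)$ is Cauchy in $H^1\times L^2$ as $\gamma\to\infty$, and has a limit $(\bar y,\bar q)\in Y_D\times\mathcal C$. Passing to the limit in the Euler equation and in (3.1) gives $(\mathcal S)$. $\square$

## 4. Discretization of the optimality system

From now on, $d=2$ and $\gamma$ is fixed. As in [7], $\Omega$ is divided into squares $Q_1,\dots,Q_N$, each cut into four triangles by its diagonals. Velocities are continuous and affine on each triangle. Those that vanish on $\Gamma_0\cup\Gamma_D$ form the space $X^h_{0,D}$, and those that take the discrete Dirichlet data form a translate $X^h_D$ of it. Multipliers belong to the space $W^h$ of $2\times2$ matrix fields that are constant on each triangle, so $\mathcal Ev\in W^h$ for every discrete velocity $v$. Pressures are constant on each square and are identified with vectors in $\mathbb R^N$. We set
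$$
Dv:=\Big(-\int_{Q_j}\operatorname{div}v\,dx\Big)_{j=1}^N .
$$

Fix a relaxation parameter $\varsigma>0$. The discrete problem is to find $(y,q,p)\in X^h_D\times W^h\times\mathbb R^N$ such that
$$
\begin{cases}
a(y,v)+(q,\mathcal Ev)+p\cdot Dv=(f,v)&\text{for all }v\in X^h_{0,D},\\
\varsigma p=Dy,\\
m(\mathcal Ey)\,q=g\,\mathcal Ey&\text{on every triangle}.
\end{cases}\tag{4.1}
$$
This is the system [7, (6.1)] in variational form, with $D=(B^h)^\top$ and the last equation divided by $\gamma$.

Put $a_\varsigma(y,v):=a(y,v)+\varsigma^{-1}Dy\cdot Dv$. After elimination of $p$ and $q$, system (4.1) is the Euler equation of the strictly convex, coercive functional
$$
J^h(y):=\tfrac12a_\varsigma(y,y)+\int_\Omega\Psi_\gamma(\mathcal Ey)\,dx-(f,y),\qquad y\in X^h_D.
$$
It therefore has exactly one solution $(y^*,q^*,p^*)$. Writing $u^*:=\mathcal Ey^*$, we have $q^*=gu^*/m(u^*)$, $p^*=Dy^*/\varsigma$, and
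$$
a_\varsigma(y^*,v)+(q^*,\mathcal Ev)=(f,v)\quad\text{for all }v\in X^h_{0,D}.\tag{4.2}
$$

## 5. Semismooth Newton method

### 5.1. The linearized constitutive law

In this subsection $u,w,s,u^*,q^*$ denote single $2\times2$ matrices. As in [7], the generalized derivative of $m$ is taken to be
$$
n(u):=\begin{cases}u/|u|&\text{if }|u|\ge\kappa,\\0&\text{if }|u|<\kappa.\end{cases}
$$
Linearize the equation $m(w)q=gw$ at the point $(w,q)=(u,s)$ and solve for $q$. The result is
$$
\ell(u,s;w):=\frac{gw-\big(n(u):(w-u)\big)s}{m(u)}.\tag{5.1}
$$
This is an affine function of $w$, with linear part
$$
M(u,s)w:=\frac{gw-(n(u):w)\,s}{m(u)}.
$$

**Lemma 5.1.** (a) *We have $|M(u,s)w|\le\kappa^{-1}(g+|s|)|w|$. If $|s|\le g$, then $M(u,s)w:w\ge0$.*

(b) *Let $u^*$ be any matrix and $q^*=gu^*/m(u^*)$. There is $\delta>0$ such that, for $|u-u^*|<\delta$ and every $s$,*
$$
|\ell(u,s;u^*)-q^*|\le\frac{|u-u^*|}{\kappa}\Big(|s-q^*|+\frac\gamma2|u-u^*|\Big).\tag{5.2}
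$$

*Proof.* Part (a) follows from $m(u)\ge\kappa$, $|n(u)|\le1$ and the Cauchy–Schwarz inequality.

For (b), substituting $gu^*=m(u^*)q^*$ in (5.1) gives
$$
m(u)\big(\ell(u,s;u^*)-q^*\big)=\big(n(u):(u-u^*)\big)(s-q^*)+\theta\,q^*,\tag{5.3}
$$
where $\theta:=m(u^*)-m(u)+n(u):(u-u^*)$.

Take $\delta=\big||u^*|-\kappa\big|$ if this number is positive, and any $\delta>0$ otherwise. For $|u-u^*|<\delta$, there are two cases.

- If $|u|<\kappa$, then $|u^*|\le\kappa$, and $\theta=0$.
- If $|u|\ge\kappa$, then $|u^*|\ge\kappa$, and
$$
0\le\theta=\frac{|u||u^*|-u:u^*}{|u|}\le\frac{|u-u^*|^2}{2\kappa},
$$
because $2|u||u^*|\le|u|^2+|u^*|^2$.

Since $|q^*|\le g=\gamma\kappa$ and $m(u)\ge\kappa$, identity (5.3) yields (5.2). $\square$

### 5.2. The algorithm and its convergence

The maps $\Pi$, $\ell$ and $M$ now act on $W^h$ triangle by triangle.

**Algorithm (GSSN).**

1. Choose $(y_0,q_0,p_0)\in X^h_D\times W^h\times\mathbb R^N$ and set $k=0$.
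2. Set $u_k:=\mathcal Ey_k$ and $\hat q_k:=\Pi(q_k)$.
3. Find $y_{k+1}\in X^h_D$ such that
$$
a_\varsigma(y_{k+1},v)+\big(\ell(u_k,\hat q_k;\mathcal Ey_{k+1}),\mathcal Ev\big)=(f,v)\quad\text{for all }v\in X^h_{0,D}.\tag{5.4}
$$
4. With $s_k=q_k$ or $s_k=\hat q_k$, set
$$
q_{k+1}:=\ell(u_k,s_k;\mathcal Ey_{k+1}),\qquad p_{k+1}:=Dy_{k+1}/\varsigma .
$$
5. Increase $k$ by one and return to step 2.

Equation (5.4) is [7, (6.6)] with the projected matrix, written for the new iterate instead of the increment. Step 4 with $s_k=q_k$ is [7, (6.4)–(6.5)]. We also allow $s_k=\hat q_k$, which covers the variant in which the projected multiplier is used in both steps.

We measure the error by
$$
e_k:=y_k-y^*,\qquad \varepsilon_k:=\|e_k\|_{H^1}+\|q_k-q^*\|+|p_k-p^*|.
$$

**Theorem 5.2.** *Fix the mesh, $\gamma>0$ and $\varsigma>0$. Algorithm GSSN is well defined for every starting point. There are constants $\varepsilon,C>0$ such that, if $\varepsilon_0\le\varepsilon$, the iterates converge to the solution $(y^*,q^*,p^*)$ of (4.1) and*
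$$
\varepsilon_{k+1}\le C\varepsilon_k^2\quad\text{for all }k\ge0.
$$
*In particular, the convergence is locally superlinear.*

*Proof.* Equation (5.4) is a square linear system for $y_{k+1}-y_k\in X^h_{0,D}$, with bilinear form
$$
b_k(w,v):=a_\varsigma(w,v)+\big(M(u_k,\hat q_k)\mathcal Ew,\mathcal Ev\big).
$$
Since $|\hat q_k|\le g$, Lemma 5.1(a) and (2.1) give $b_k(v,v)\ge c\|v\|^2_{H^1}$ on $X^h_{0,D}$. Hence (5.4) is uniquely solvable.

Let $\rho_k(s):=\ell(u_k,s;u^*)-q^*$. As $\ell$ is affine in its last argument,
$$
\ell(u_k,s;\mathcal Ey_{k+1})-q^*=M(u_k,s)\mathcal Ee_{k+1}+\rho_k(s).
$$
Subtracting (4.2) from (5.4) therefore gives $b_k(e_{k+1},v)=-(\rho_k(\hat q_k),\mathcal Ev)$. We take $v=e_{k+1}$ and use $\|\mathcal Ev\|\le\|v\|_{H^1}$. Together with step 4, this yields
$$
\begin{aligned}
c\|e_{k+1}\|_{H^1}&\le\|\rho_k(\hat q_k)\|,\\
q_{k+1}-q^*&=M(u_k,s_k)\mathcal Ee_{k+1}+\rho_k(s_k),\\
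p_{k+1}-p^*&=De_{k+1}/\varsigma.
\end{aligned}\tag{5.5}
$$

There are finitely many triangles, and all norms on $W^h$ are equivalent. So there is $\eta\in(0,1]$ such that Lemma 5.1(b) applies on every triangle whenever $\|e_k\|_{H^1}\le\eta$. Moreover $|\hat q_k-q^*|\le|q_k-q^*|$, because $\Pi$ is nonexpansive and fixes $q^*$. Thus, for $\|e_k\|_{H^1}\le\eta$ and both $s=q_k$ and $s=\hat q_k$,
$$
\|\rho_k(s)\|\le C_1\varepsilon_k\|e_k\|_{H^1},\qquad
\|M(u_k,s)\mathcal Ee_{k+1}\|\le C_1(1+\varepsilon_k)\|e_{k+1}\|_{H^1},
$$
where the second bound comes from Lemma 5.1(a). Inserting these bounds in (5.5), we obtain
$$
\varepsilon_{k+1}\le C_2(1+\varepsilon_k)\,\varepsilon_k\,\|e_k\|_{H^1}\quad\text{whenever }\|e_k\|_{H^1}\le\eta.\tag{5.6}
$$
The constants $\eta,C_1,C_2$ do not depend on $k$ or on the iterates.

Set $C:=2C_2$ and $\varepsilon:=\min(\eta,1/(2C))$. If $\varepsilon_k\le\varepsilon$, then (5.6) gives $\varepsilon_{k+1}\le C\varepsilon_k^2\le\varepsilon_k/2$. The theorem follows by induction. $\square$

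**Remark 5.1.** Only the initial velocity has to be accurate. Given $R>0$, estimate (5.6) shows that $\varepsilon_1\le\varepsilon$ whenever $\varepsilon_0\le R$ and $\|e_0\|_{H^1}$ is small enough in terms of $R$. Theorem 5.2 then applies from $k=1$ on. For example, one may start from $q_0=0$ and $p_0=0$ if $y_0$ is close enough to $y^*$.

**Remark 5.2.** Triangles on which $|u^*|=\kappa$ are allowed, so no strict complementarity is needed. The proof does not require the active sets to settle or the multipliers $q_k$ to become feasible.

**Remark 5.3.** With $\delta y:=y_{k+1}-y_k$, equation (5.4) reads $b_k(\delta y,v)=-(J^h)'(y_k)v$. Hence $(J^h)'(y_k)\delta y\le-c\|\delta y\|_{H^1}^2$, and every nonzero step is a descent direction for $J^h$.

## 6. Conclusions

The local convergence of GSSN follows from two facts about the linearized constitutive law. It is monotone when the multiplier is feasible, and by (5.3) its defect at the solution is quadratic. Neither fact depends on the dimension, so the proof applies unchanged to piecewise affine velocities on tetrahedral meshes. The constants in Theorem 5.2 may depend on the data, the mesh, $\gamma$ and $\varsigma$. As in [7, Th. 6.5], the result is local; we do not prove convergence of the undamped iteration from arbitrary starting points.

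## References

[1] S. Bartels and A. Kaltenbach, *A prox-based semi-smooth Newton method for TV-minimization*, arXiv:2605.22728, 2026.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.

[3] T. F. Chan, G. H. Golub and P. Mulet, *A nonlinear primal-dual method for total variation-based image restoration*, SIAM J. Sci. Comput. 20 (1999), 1964–1977.

[4] M. G. Crandall and A. Pazy, *Semi-groups of nonlinear contractions and dissipative sets*, J. Funct. Anal. 3 (1969), 376–418.

[5] G. G. De Diego, F. Garcia, G. Stadler and K. Wang, *Transform before linearizing: robust Newton methods for singular $p$-Laplace and $p$-Stokes equations*, arXiv:2609.12241, 2026.

[6] J. C. De los Reyes and S. González, *Path following methods for steady laminar Bingham flow in cylindrical pipes*, ESAIM: M2AN 43 (2009), 81–117.

[7] J. C. De los Reyes and S. González Andrade, *Numerical simulation of two-dimensional Bingham fluid flow by semismooth Newton methods*, J. Comput. Appl. Math. 235 (2010), 11–32.

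[8] G. Duvaut and J.-L. Lions, *Inequalities in Mechanics and Physics*, Springer, 1976.

[9] S. González-Andrade and P. E. Méndez, *A dual-mixed approximation for a Huber regularization of generalized $p$-Stokes viscoplastic flow problems*, arXiv:2104.04648, 2021.

[10] M. Hintermüller and G. Stadler, *An infeasible primal-dual algorithm for total bounded variation-based inf-convolution-type image restoration*, SIAM J. Sci. Comput. 28 (2006), 1–23.

[11] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program. 58 (1993), 353–367.

[12] D. Sun and J. Han, *Newton and quasi-Newton methods for a class of nonsmooth equations and related problems*, SIAM J. Optim. 7 (1997), 463–480.

[13] H. Sun, *An investigation on semismooth Newton based augmented Lagrangian method for image restoration*, arXiv:1911.10968, 2019.
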